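# A converse to the forward-backward view of splitting algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many primal-dual methods are forward-backward iterations in a suitable metric. Their iterates are therefore Lipschitz functions of the starting point, uniformly in time. We prove a converse for algorithms assembled from proximity operators, gradients of smooth convex functions, and matrices. The algorithm is assumed to contain no redundant evaluation, and its sensitivity is measured over all convex data with any number of channels. We first show that the worst-case sensitivity equals the best bound obtainable from a variable metric. With constant parameters, it is bounded if and only if the algorithm consists of a contractive input stage, a reflected resolvent in a fixed metric, and a contractive output stage. The size of the memory and the number of evaluations are arbitrary. For connected composite problems, we deduce a dichotomy for methods with constant parameters that evaluate each function once per iteration and solve the least squares instances. Either the sensitivity grows exponentially, or the relaxed method is an inexact proximal point algorithm, which converges weakly whenever a Kuhn–Tucker point exists, with an ergodic $O(1/n)$ rate.

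## 1 Introduction

A standard model in image recovery is

$$\underset{x}{\text{minimize}}\;\;\sum_{i=1}^m g_i(L_ix),\tag{1}$$

where the $g_i$ are proper lower semicontinuous convex functions and the $L_i$ are linear. A splitting algorithm accesses each $g_i$ through a proximity operator or a gradient and combines the results linearly. There is much freedom in the combinations and in the variables stored.

Despite this freedom, many such algorithms turn out to be one algorithm in different coordinates. Douglas–Rachford splitting is a proximal point method [12], and so is the method of [7], as shown in [14]. Combettes, Condat, Pesquet and Vũ [9] obtained two classes of primal-dual methods, including those of [11, 27], from a variable metric forward-backward iteration in a product space. Degenerate metrics account for further methods [6]. In each case the metric is found by inspection, and it is natural to ask which algorithms possess one.

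A necessary condition is easy to state. If an iteration is nonexpansive in a metric that does not depend on the functions, then it amplifies a perturbation by at most a fixed factor, however long it runs. We call this property *stability*. Our main result is that stability is also sufficient, up to two contractive stages. More precisely, for algorithms without redundant evaluations:

- The worst-case Lipschitz constant of $n$ iterations equals the best bound given by a sequence of metrics. The parameters may vary with $n$ (Theorem 3.3).
- With constant parameters, an algorithm is stable if and only if it is a cascade of a contraction, a proximal point core, and a contraction. Its sensitivity is subexponential if and only if it is a finite cascade of such stages (Theorem 4.3).

For (1), if each function is evaluated once per iteration and two natural hypotheses hold, nothing lies between stability and exponential sensitivity (Theorem 5.2).

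Two restrictions apply throughout. The coefficients of the algorithm, including the $L_i$, are matrices. Moreover, sensitivity is measured over signals with any number of channels, on which these matrices act channel by channel. A guarantee that holds in all Hilbert spaces under norm conditions, as in [9], covers such signals automatically.

The closest classification results concern sums of monotone operators, each evaluated once, with minimal memory. For two operators, Ryu [20] proved that convergence singles out Douglas–Rachford splitting. For several operators, Åkerman, Chenchene, Giselsson and Naldi [1] described all the methods that are *assumed* to be averaged. Exact tests for a contraction or Lyapunov inequality of a prescribed quadratic form are given in [21, 23, 26]; see also [16]. In the present paper the existence of the quadratic metric is the conclusion. We do not classify the algorithms that merely converge: Proposition 5.4 shows that they form a strictly larger class.

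Several ideas used below have antecedents. In robust control, constant multipliers are known to be exact for time-varying uncertainty [17, 22], and enlarging the dimension is used in [15] to make a stability test exact. Those results concern stability with a margin, which splitting algorithms for general convex problems do not have. Attia and Koren [3] made a fixed convex function imitate a varying Hessian in order to destabilize Nesterov's method; Lemma 3.4 does this for every nonredundant algorithm, by convex interpolation [25]. Gram matrices are used as in [21], and the averaging of metrics goes back to Sz.-Nagy [24].

Section 2 fixes the notation. Section 3 defines the algorithms and treats variable metrics. The structure theorem is proved in Section 4 and applied to primal-dual methods in Section 5.

## 2 Notation and background

All spaces are real, and a Euclidean space is a finite-dimensional Hilbert space. We follow [4]: $\Gamma_0$ denotes the proper lower semicontinuous convex functions, $\square$ the infimal convolution, and $J_A=(\mathrm{Id}+A)^{-1}$ the resolvent. For $P\succcurlyeq0$ we write $\|z\|_P^2=\langle Pz\mid z\rangle$. We use the following facts.

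- **(F1)** $p=\operatorname{prox}_\varphi y$ if and only if $y-p\in\partial\varphi(p)$. Also, $\operatorname{prox}_\varphi$ is firmly nonexpansive and $\operatorname{prox}_\varphi+\operatorname{prox}_{\varphi^*}=\mathrm{Id}$ [18].
- **(F2)** The proximity operators are exactly the nonexpansive gradients of convex functions [18].
- **(F3)** In a Euclidean space, epi-convergence in $\Gamma_0$ implies pointwise convergence of the proximity operators [19, Chapter 12].
- **(F4)** Let $T$ be a nonexpansive operator on a Hilbert space with a fixed point, let $\lambda\in\left]0,1\right[$, and let $\sum\|e_n\|<+\infty$. Then $w_{n+1}=w_n+\lambda(Tw_n-w_n)+e_n$ converges weakly to a fixed point of $T$ [8].

Let $E$ be a Euclidean space and let $\mathcal H$ be a Hilbert space, called the *channel space*. In an orthonormal basis of $E$, an element $z$ of $E\otimes\mathcal H$ is a finite family $(z_a)$ of vectors in $\mathcal H$. For instance, $\mathbb R^N\otimes\mathbb R^3$ is the space of color images with $N$ pixels. If $M$ is a linear map between Euclidean spaces, we write $M$ also for $M\otimes\mathrm{Id}$.

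The Gram matrix of $z$ is $[z]=(\langle z_a\mid z_b\rangle)_{a,b}$. With the trace inner product on symmetric matrices, $\|z\|_P^2=\langle P\mid[z]\rangle$. Hence an inequality between quadratic forms on $E$ remains valid on $E\otimes\mathcal H$. If $z'\in E\otimes\mathcal H'$, then $z\oplus z'\in E\otimes(\mathcal H\oplus\mathcal H')$ satisfies $[z\oplus z']=[z]+[z']$.

## 3 A general form of splitting algorithm

### 3.1 Formulation

**Definition 3.1.** Let $E,G_1,\dots,G_m$ be Euclidean spaces and let $G=G_1\oplus\cdots\oplus G_m$. A *scheme* is given by linear maps
$$M_n\colon E\to E,\quad N_n\colon G\to E,\quad C_n\colon E\to G,\quad D_n\colon G\to G,$$
with $D_n$ strictly block lower triangular, by invertible linear maps $R_{i,n}$ on $G_i$, and by an equivalence relation on $\{1,\dots,m\}$ such that $G_i=G_j$ when $i\sim j$. An *instance* consists of a channel space $\mathcal H$ and functions $\varphi_i\in\Gamma_0(G_i\otimes\mathcal H)$ such that $\varphi_i=\varphi_j$ when $i\sim j$. The *run* from $z_0\in E\otimes\mathcal H$ is

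$$\begin{array}{l}\text{For }n=0,1,\dots\\ \left\lfloor\begin{array}{l}\text{For }i=1,\dots,m\\ \left\lfloor\begin{array}{l}y_{i,n}=(C_nz_n+D_np_n)_i\\ p_{i,n}=\operatorname{prox}_{\varphi_i\circ R_{i,n}}y_{i,n}\end{array}\right.\\ z_{n+1}=M_nz_n+N_np_n.\end{array}\right.\end{array}\tag{2}$$

We write $z_{n+1}=T_nz_n$. The scheme is *stationary* if its coefficients do not depend on $n$.

The relation $\sim$ allows a function to be evaluated several times per iteration. The maps $R_{i,n}$ account for step sizes and preconditioners, since $J_{U\partial\varphi}=\sqrt U\circ\operatorname{prox}_{\varphi\circ\sqrt U}\circ\sqrt U^{-1}$. Proximity operators of conjugates are covered by (F1). Gradient steps are covered by (F2): for $Q\succ0$, the maps $Q^{-1/2}\circ\nabla h\circ Q^{-1/2}$ that are nonexpansive, with $h$ convex, are exactly the proximity operators. Thus both classes of [9] are schemes, and so are their inertial variants.

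Evaluation $(i,n)$ *returns* the point $\big(R_{i,n}p_{i,n},\,(R_{i,n}^*)^{-1}(y_{i,n}-p_{i,n})\big)$ of the graph of $\partial\varphi_i$.

**Definition 3.2.** An instance is *centered* if $\varphi_i\geqslant0=\varphi_i(0)$ for every $i$. Consider all runs of all centered instances with $\dim\mathcal H<+\infty$. The scheme is *redundant* if some evaluation returns $(0,0)$ in all these runs, or if two distinct evaluations of the same function return the same point in all these runs.

A centered instance has $0$ as a fixed point. Finitely or countably many centered instances have a direct sum, obtained by adding the functions over orthogonal channel spaces. It is centered, and its runs are computed componentwise.

The *sensitivity* $\Lambda_n$ is the supremum, over all instances, of the Lipschitz constant of $T_{n-1}\circ\cdots\circ T_0$. The scheme is *stable* if $\sup_n\Lambda_n<+\infty$. For a stationary scheme this is equivalent, by telescoping, to the following property: errors $e_k$ added to the iterates displace the run by at most a fixed multiple of $\sum\|e_k\|$.

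**Theorem 3.3.** *Suppose that the scheme is not redundant.*

1. *There is a single centered instance, with separable channel space, for which $T_{n-1}\circ\cdots\circ T_0$ has Lipschitz constant $\Lambda_n$ for every $n$.*
2. *For $n\geqslant1$, $\Lambda_n^2$ is the infimum of the numbers $\kappa$ for which there exist positive definite operators $P_0=\kappa\,\mathrm{Id},P_1,\dots,P_n=\mathrm{Id}$ on $E$ such that, for every instance,*
$$(\forall k<n)(\forall z,z')\qquad\|T_kz-T_kz'\|_{P_{k+1}}\leqslant\|z-z'\|_{P_k}.$$

By part 1, it makes no difference whether the bound in the definition of stability is allowed to depend on the instance.

### 3.2 Differences of runs

For a pair $(z,p)\in(E\oplus G)\otimes\mathcal H$ at iteration $n$, set
$$y=C_nz+D_np,\qquad z^+=M_nz+N_np,\qquad q_i(z,p)=\langle p_i\mid y_i-p_i\rangle.$$
The pair is *admissible* if $q_i(z,p)\geqslant0$ for every $i$. A *path* is a finite sequence of admissible pairs with $z_{k+1}=z_k^+$. By (F1), the difference of two runs is a path. We record three elementary properties.

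First, $(z,0)$ is always admissible, and direct sums of admissible pairs are admissible.

Second, admissibility gives $\|p_i\|\leqslant\|y_i\|$. By triangularity, $\|p\|\leqslant c_n\|z\|$ for some constant $c_n$.

Third, $q_i\geqslant0$ means that $\|2p_i-y_i\|\leqslant\|y_i\|$. This holds if and only if $p_i=F_iy_i$ for some linear operator $F_i$ on $G_i\otimes\mathcal H$ with $\|2F_i-\mathrm{Id}\|\leqslant1$. Let $\mathcal T_n$ be the set of the operators
$$M_n+N_n(\mathrm{Id}-FD_n)^{-1}FC_n,\qquad F=\operatorname{diag}(F_1,\dots,F_m),$$
obtained in this way on $E\otimes\ell^2$. This set is bounded. It is invariant under conjugation by $\mathrm{Id}\otimes O$ for every orthogonal operator $O$ on $\ell^2$. Since a path involves only finitely many vectors of $\mathcal H$,
$$\widehat\Lambda_n:=\sup\{\|S\|:S\in\mathcal T_{n-1}\cdots\mathcal T_0\}$$
is the supremum of $\|z_n\|$ over all paths with $\|z_0\|\leqslant1$. In particular $\Lambda_n\leqslant\widehat\Lambda_n$.

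The operators $F_i$ can be changed freely at each iteration, whereas the functions in (2) are fixed. The next lemma shows that this freedom adds nothing.

**Lemma 3.4.** *Suppose that the scheme is not redundant. Let $(\zeta_k,\pi_k)_{k<n}$ be a path with finite-dimensional channel space, and let $\zeta_n=\zeta_{n-1}^+$. Then there are $\delta>0$ and a centered instance with finite-dimensional channel space, two of whose runs differ by $0\oplus\delta\zeta_k$ for $0\leqslant k\leqslant n$.*

*Proof.* Taking a finite direct sum of runs, we obtain a centered instance and a run in which, during the first $n$ iterations, the points returned for any one function are nonzero and pairwise distinct. Replace each $\varphi_i$ by
$$\Big(\varphi_i\,\square\,\tfrac1{2\varepsilon}\|\cdot\|^2\Big)+\tfrac\varepsilon2\|\cdot\|^2.$$
These functions are centered and epi-converge to $\varphi_i$ as $\varepsilon\downarrow0$. By (F3) and nonexpansiveness, the returned points remain nonzero and distinct for small $\varepsilon$. We may therefore assume that each $\varphi_i$ is differentiable and strictly convex. Denote the run by $(z_k)$.

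Fix one of the functions, $\varphi$. List the points returned for it as $(a_j,b_j)_{j\geqslant1}$, add $(a_0,b_0)=(0,0)$, and set $c_j=\varphi(a_j)$. Since $b_j=\nabla\varphi(a_j)$, the $a_j$ are distinct. Hence
$$c_j>c_l+\langle b_l\mid a_j-a_l\rangle\qquad(j\neq l).\tag{3}$$
If $j$ labels evaluation $(i,k)$, set $\eta_k=C_k\zeta_k+D_k\pi_k$ and
$$\alpha_j=R_{i,k}\pi_{i,k},\qquad\beta_j=(R_{i,k}^*)^{-1}(\eta_{i,k}-\pi_{i,k}).$$
Set also $\alpha_0=\beta_0=0$. Admissibility gives $\langle\alpha_j\mid\beta_j\rangle\geqslant0$. For $t\in\{0,\delta\}$, put $a_j^t=a_j\oplus t\alpha_j$ and $b_j^t=b_j\oplus t\beta_j$. If $\delta$ is small, then
$$c_j\geqslant c_l+\langle b_l^t\mid a_j^s-a_l^t\rangle\qquad\text{for all }j,l\text{ and all }s,t\in\{0,\delta\}.$$
For $j\neq l$ this follows from (3). For $j=l$ the last term is $t(s-t)\langle\beta_j\mid\alpha_j\rangle\leqslant0$.

Consequently $\psi=\max_{l,t}\big(c_l+\langle b_l^t\mid\cdot-a_l^t\rangle\big)$ satisfies $\psi\geqslant0=\psi(0)$ and $b_j^t\in\partial\psi(a_j^t)$. Carry out this construction for every function. By (F1) and induction on the evaluations, the run of the new instance from $z_0\oplus t\zeta_0$ is $(z_k\oplus t\zeta_k)_{k\leqslant n}$ for both values of $t$. ∎

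**Lemma 3.5.** *For any scheme, let $n\geqslant1$ and $\kappa>\widehat\Lambda_n^2$. There exist positive definite operators $P_0=\kappa\,\mathrm{Id},P_1,\dots,P_n=\mathrm{Id}$ such that $\|z^+\|_{P_{k+1}}\leqslant\|z\|_{P_k}$ for every pair that is admissible at iteration $k<n$.*

*Proof.* Write $X\to_kX'$ if $X=[z]$ and $X'=[z^+]$ for a pair that is admissible at iteration $k$. Every $X\succcurlyeq0$ has a successor, the only successor of $0$ is $0$, and the relation is closed under addition. Thus, if $X\to_kX'$ and $Y\succcurlyeq X$, then $Y\to_kY'$ for some $Y'\succcurlyeq X'$.

Two elements of $E\otimes\ell^2$ with the same Gram matrix differ by an orthogonal operator on $\ell^2$. Hence every chain $Y_0\to_0Y_1\to_1\cdots\to_{n-1}Y_n$ comes from a path and satisfies $\operatorname{tr}Y_n\leqslant\widehat\Lambda_n^2\operatorname{tr}Y_0$.

Let $\mathcal B$ be the set of families $(X_k,X_k')_{k<n}$ with $X_k\to_kX_k'$ and $\sum_k\operatorname{tr}X_k=1$. Admissibility is a system of linear inequalities on the Gram matrix of $(z,p)$, and it implies $\|p\|\leqslant c_k\|z\|$. Therefore $\mathcal B$ is convex and compact. We claim that its image under the linear map with value
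$$\big(X_0'-X_1,\;\dots,\;X_{n-2}'-X_{n-1},\;\operatorname{tr}X_{n-1}'-\kappa\operatorname{tr}X_0\big)$$
contains no point whose components are all positive semidefinite. Otherwise we could build a chain with $Y_0=X_0$, $Y_k\succcurlyeq X_k$ for $k<n$, and $Y_n\succcurlyeq X'_{n-1}$. Then $\kappa\operatorname{tr}X_0\leqslant\widehat\Lambda_n^2\operatorname{tr}X_0$, so $X_0=0$. All the $Y_k$ and $X_k$ would vanish, contradicting the normalization.

Strict separation from the cone of such points yields $P_1,\dots,P_{n-1}\succcurlyeq0$ and $t\geqslant0$ such that, on $\mathcal B$,
$$\sum_{k=1}^{n-1}\langle P_k\mid X_{k-1}'-X_k\rangle+t\big(\operatorname{tr}X_{n-1}'-\kappa\operatorname{tr}X_0\big)<0.$$
By compactness we may perturb and rescale so that $P_k\succ0$ and $t=1$. The inequality then reads
$$\sum_{k<n}\big(\langle P_{k+1}\mid X_k'\rangle-\langle P_k\mid X_k\rangle\big)<0.$$
It remains to apply it to families with a single nonzero pair. ∎

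*Proof of Theorem 3.3.* Lemma 3.4 gives $\Lambda_n=\widehat\Lambda_n$ and shows that centered instances with finite-dimensional channel space approach this supremum. A countable direct sum of them proves part 1. In part 2, any such sequence of metrics gives $\Lambda_n^2\leqslant\kappa$, and Lemma 3.5 provides one for each $\kappa>\Lambda_n^2$. ∎

## 4 The structure of stationary algorithms

### 4.1 Formulation

From now on schemes are stationary, and we drop the index $n$ from their coefficients. The sequence $(\Lambda_n)$ is submultiplicative. Hence $r=\lim\Lambda_n^{1/n}$ exists and $\Lambda_n\geqslant r^n$ for every $n$. For $I\subset\{1,\dots,m\}$, set $G_I=\bigoplus_{i\in I}G_i$.

**Definition 4.1.**

1. A scheme is *contractive* if there are $P\succ0$ and $\rho<1$ such that $\|z^+\|_P\leqslant\rho\|z\|_P$ for every admissible pair. This includes the case $E=\{0\}$.
2. A scheme is *proximal* if there are $P\succ0$ and $\theta_1,\dots,\theta_m>0$ such that
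$$(\forall(z,p)\in E\oplus G)\qquad\Phi(z,p):=\|z\|_P^2-\|z^+\|_P^2-4\sum_i\theta_iq_i(z,p)\geqslant0.\tag{4}$$
3. A scheme is a *cascade* of $s$ stages if there are a direct sum decomposition $E=E_1\oplus\cdots\oplus E_s$ and a partition $(I_1,\dots,I_s)$ of $\{1,\dots,m\}$ such that $(z,p)\mapsto(z^+,y)$ is block lower triangular with respect to the spaces $E_k\oplus G_{I_k}$. Stage $k$ is the scheme defined by the $k$th diagonal block. We allow $E_k=\{0\}$ and $I_k=\varnothing$.

In a cascade, no stage is affected by a later one. The term "proximal" is explained by the following observation, which is in the spirit of [6, 12].

**Proposition 4.2.** *For a proximal scheme, let $\boldsymbol K$ be the set-valued linear operator on $(E\oplus G)\otimes\mathcal H$ whose graph consists of the points*
$$\Big(\big(\tfrac12(z+z^+),\,p\big),\ \big(\tfrac12P(z-z^+),\,(\theta_i(p_i-y_i))_i\big)\Big),\qquad(z,p)\in(E\oplus G)\otimes\mathcal H.$$
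*Then $\boldsymbol K$ is monotone. Given an instance, set $\psi(p)=\sum_i\theta_i\varphi_i(R_ip_i)$ and*
$$\boldsymbol Aw=\big\{a:(\exists p)\ (a,0)\in\boldsymbol K(w,p)+\{0\}\times\partial\psi(p)\big\}.$$
*Then $\boldsymbol A$ is maximally monotone and $T=2J_{P^{-1}\boldsymbol A}-\mathrm{Id}$.*

*Proof.* The scalar product of the two components of a point in the graph of $\boldsymbol K$ is $\Phi(z,p)/4\geqslant0$. Hence $\boldsymbol K$ is monotone, and so is $\boldsymbol A$. By (F1), the graph of $\boldsymbol A$ consists of the points $\big(\frac12(z+Tz),\frac12P(z-Tz)\big)$. Thus $J_{P^{-1}\boldsymbol A}=\frac12(\mathrm{Id}+T)$ is defined everywhere, and Minty's theorem gives maximality. ∎

For $\lambda\in\left]0,1/2\right]$, iterating $\mathrm{Id}+\lambda(T-\mathrm{Id})$ is therefore the algorithm of [9, Theorem 3.1] with $V_n=P^{-1}$, $\gamma_n=1$, $\lambda_n=2\lambda$ and $B=0$. The forward term is absent because (F2) has placed the smooth functions in $\psi$. Neither $P$ nor $\boldsymbol K$ depends on the functions.

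We can now state the main result.

**Theorem 4.3.** *Consider a stationary scheme that is not redundant.*

1. *It is stable if and only if it is a cascade of three stages, of which the first is contractive, the second proximal, and the third contractive.*
2. *It satisfies $r\leqslant1$ if and only if it is a cascade of finitely many stages, each contractive or proximal. In that case $\Lambda_n=O(n^{\dim E-1})$.*

In part 1, the first stage converges geometrically for every instance. Apart from a constant input, it acts on the second stage like the summable errors allowed in [9]. The third stage only processes the output.

One cannot simply assert that stable schemes are proximal. Consider
$$(z_1,z_2)\mapsto(z_1/2,\ z_2+\operatorname{prox}_\varphi z_1)\qquad\text{and}\qquad(z_1,z_2)\mapsto(\operatorname{prox}_{\varphi_1}z_1,\ \operatorname{prox}_{\varphi_2}z_1).$$
Both are stable and nonredundant. A nonexpansive linear operator has its fixed point space orthogonal to the range of its displacement. Taking the functions among $0$ and $\iota_{\{0\}}$ shows that neither scheme is nonexpansive in any one metric.

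### 4.2 Three lemmas

These lemmas do not require nonredundancy.

**Lemma 4.4.** *If $\widehat\Lambda_n<1$ for some $n\geqslant1$, then the scheme is contractive.*

*Proof.* Apply Lemma 3.5 with $\kappa<1$ and set $P=\sum_{k<n}P_k$. Summing the squared inequalities gives $\|z^+\|_P^2+(1-\kappa)\|z^+\|^2\leqslant\|z\|_P^2$. ∎

The second lemma isolates the perturbations that are always forgotten. We write $\mathcal T^n$ for the set of products of $n$ elements of $\mathcal T$.

**Lemma 4.5.** *Let $\mathcal T$ be a nonempty set of linear operators on $E\otimes\ell^2$ that is invariant under conjugation by $\mathrm{Id}\otimes O$ for every orthogonal $O$. Suppose that $\|S\|\leqslant\Lambda$ for all $n\geqslant0$ and $S\in\mathcal T^n$. Then there are a subspace $E_0\subset E$ and $c>0$ such that:*

1. *$E_0\otimes\ell^2$ is invariant under $\mathcal T$;*
2. *$\varepsilon_n:=\sup_{S\in\mathcal T^n}\|S|_{E_0\otimes\ell^2}\|\to0$;*
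3. *if $\Pi$ is the orthogonal projector onto $E_0^\perp$, then $\sup_{S\in\mathcal T^n}\|\Pi S(e\otimes h)\|\geqslant c\|e\|$ for all $n\geqslant0$, all $e\in E_0^\perp$, and all unit vectors $h\in\ell^2$.*

*Proof.* The seminorm $\alpha_n(e)=\sup_{S\in\mathcal T^n}\|S(e\otimes h)\|$ does not depend on the unit vector $h$. Let $E_0$ be the kernel of the seminorm $\alpha=\limsup\alpha_n$. Expansion in an orthonormal basis of $E_0$ gives property 2.

Let $e\in E_0$, $S_0\in\mathcal T$, and $z=S_0(e\otimes h)$. Let $K$ be the orthogonal projector onto the line spanned by a unit vector $h'$, and write $(\mathrm{Id}\otimes K)z=e'\otimes h'$. For every orthogonal $O$ and every $S\in\mathcal T^n$, conjugation invariance gives $\|S(\mathrm{Id}\otimes O)z\|\leqslant\alpha_{n+1}(e)$. Now $K$ is the average of the orthogonal operators $\mathrm{Id}$ and $2K-\mathrm{Id}$. Therefore $\alpha_n(e')\leqslant\alpha_{n+1}(e)$, and $e'\in E_0$. Since $h'$ is arbitrary, $z\in E_0\otimes\ell^2$. This proves property 1.

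Finally, splitting $S(e\otimes h)$ along $E_0^\perp$ and $E_0$ gives
$$\alpha_{n+k}(e)\leqslant\Lambda\sup_{S\in\mathcal T^n}\|\Pi S(e\otimes h)\|+\varepsilon_k\Lambda\|e\|.$$
Let $k\to+\infty$. Since $\alpha$ is a norm on the finite-dimensional space $E_0^\perp$, property 3 follows. ∎

The third lemma distributes the evaluations among the stages.

**Lemma 4.6.** *Let $E=E_1\oplus E_2\oplus E_3$ be an orthogonal decomposition with projectors $\Pi_k$, and let $P\succ0$ act on $E_2$. Suppose that every admissible pair with $\Pi_1z=0$ satisfies*
$$\Pi_1z^+=0\qquad\text{and}\qquad\|\Pi_2z^+\|_P\leqslant\|\Pi_2z\|_P.$$
*Then there is a partition $(I_1,I_2,I_3)$ for which the scheme is a cascade whose second stage is proximal.*

*Proof.* Let $I_1$ be the set of indices $i$ such that $y_i=0$ for every admissible pair with $\Pi_1z=0$. For these pairs and indices, $p_i=0$ as well.

For $i\notin I_1$, take such a pair with $y_i\neq0$. Replace $p_i$ by $y_i/2$, and $p_j$ by $0$ for $j>i$. The new pair is admissible and has $q_i>0$. A direct sum yields an admissible pair $(z^\circ,p^\circ)$ with $\Pi_1z^\circ=0$ and $q_i>0$ for all $i\notin I_1$.

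Let $(z,p)$ belong to $Y=E_2\oplus E_3\oplus G_{I_1^c}$. For small $\delta>0$, the pair $(z^\circ\oplus\delta z,\,p^\circ\oplus\delta p)$ is admissible. Hence $\Pi_1z^+=0$ and $y_i=0$ for $i\in I_1$. The first stage is thus unaffected by the others.

For pairs in $Y\otimes\mathcal H$, the function $\|\Pi_2z\|_P^2-\|\Pi_2z^+\|_P^2$ is nonnegative whenever $q_i\geqslant0$ for all $i\notin I_1$. All these functions are linear in the Gram matrix of $(z,p)$, which ranges over the positive semidefinite cone. The pair $(z^\circ,p^\circ)$ provides a Slater point. By Lagrange duality there exist $\theta_i\geqslant0$ such that
$$\Phi(z,p):=\|\Pi_2z\|_P^2-\|\Pi_2z^+\|_P^2-4\sum_{i\notin I_1}\theta_iq_i(z,p)\geqslant0\quad\text{on }Y.\tag{5}$$

Let $I_2=\{i\notin I_1:\theta_i>0\}$, and let $I_3$ consist of the remaining indices. Take $(z,p)\in E_3\oplus G_{I_3}$. Then (5) reads $-\|\Pi_2z^+\|_P^2\geqslant0$, so $\Pi_2z^+=0$. Moreover, for $p'\in G_{I_2}$ and real $t$,
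$$0\leqslant\Phi(z,p+tp')=-4t\sum_{i\in I_2}\theta_i\langle p_i'\mid y_i\rangle+O(t^2),$$
where $y=Cz+Dp$. Hence $y_i=0$ for $i\in I_2$, and the second stage is unaffected by the third. The restriction of (5) to $E_2\oplus G_{I_2}$ is (4). ∎

### 4.3 Proof of Theorem 4.3

Recall that $\Lambda_n=\widehat\Lambda_n$.

**Sufficiency.** For a cascade, the elements of $\mathcal T$ are block lower triangular. Their diagonal blocks are the corresponding operators of the stages, and their other blocks are uniformly bounded. Let $a_{k,n}$ be the norm, in the metric of stage $k$, of the $E_k$-component of a path at time $n$. Then
$$a_{k,n+1}\leqslant\rho_ka_{k,n}+c\sum_{j<k}a_{j,n},$$
where $\rho_k<1$ for a contractive stage and $\rho_k=1$ for a proximal stage. In part 1, $(a_{1,n})$ is summable, hence $(a_{2,n})$ is bounded, and hence so is $(a_{3,n})$. All the bounds are proportional to $\|z_0\|$. In part 2, induction on the stages with $E_k\neq\{0\}$ gives $\Lambda_n=O(n^{\dim E-1})$.

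**Necessity in part 1.** Let $\Lambda=\sup_{n\geqslant0}\widehat\Lambda_n$. Apply Lemma 4.5 to the set of adjoints of the elements of $\mathcal T$, and call the resulting subspace $E_1$. Then $E_1^\perp\otimes\ell^2$ is invariant under $\mathcal T$. Apply the lemma again, to the restriction of $\mathcal T$ to this space, and call the resulting subspace $E_3$. Let $E_2$ be the orthogonal complement of $E_1\oplus E_3$.

Every element of $\mathcal T$ is block lower triangular with respect to $E_1,E_2,E_3$. Hence the diagonal blocks $S_{kk}$ of a product $S$ are the products of the diagonal blocks. By property 2 of Lemma 4.5,
$$\sup_{S\in\mathcal T^n}\big(\|S_{11}\|+\|S_{33}\|\big)\to0.\tag{6}$$
By property 3, and since $\Pi_3S^*\Pi_2=0$, there is $c>0$ such that, for all $n\geqslant0$ and all unit vectors $e\in E_2$ and $h\in\ell^2$,
$$\sup_{S\in\mathcal T^n}\|S_{22}(e\otimes h)\|\geqslant c\qquad\text{and}\qquad\sup_{S\in\mathcal T^n}\|S_{22}^*(e\otimes h)\|\geqslant c.\tag{7}$$

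The blocks $S_{22}$ with $S\in\mathcal T$ are the operators associated with the scheme on $E_2$ whose coefficients are $(\Pi_2M|_{E_2},\Pi_2N,C|_{E_2},D)$. Fix $n$ and apply Lemma 3.5 to this scheme with $\kappa=2\Lambda^2$. We obtain metrics $P_0,\dots,P_n$ on $E_2$, which we now bound independently of $n$.

If $S\in\mathcal T^{n-k}$, then $S_{22}$ is nonexpansive from $\|\cdot\|_{P_k}$ to $\|\cdot\|$. The first inequality in (7) gives $P_k\succcurlyeq c^2\,\mathrm{Id}$. If $S\in\mathcal T^k$, then $S_{22}$ is nonexpansive from $\|\cdot\|_{P_0}$ to $\|\cdot\|_{P_k}$. Its adjoint is therefore nonexpansive from $\|\cdot\|_{P_k^{-1}}$ to $\|\cdot\|_{P_0^{-1}}$. The second inequality in (7) gives $P_k^{-1}\succcurlyeq(c^2/\kappa)\,\mathrm{Id}$. Altogether,
$$c^2\,\mathrm{Id}\preccurlyeq P_k\preccurlyeq\kappa c^{-2}\,\mathrm{Id}\qquad(0\leqslant k\leqslant n).$$
The average $\overline P_n=\frac1n\sum_{k<n}P_k$ obeys the same bounds. For $S\in\mathcal T$ it satisfies
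$$\|S_{22}z\|_{\overline P_n}^2\leqslant\|z\|_{\overline P_n}^2+\frac{\kappa-1}n\|S_{22}z\|^2.$$
Any cluster point $P$ of $(\overline P_n)$ is thus positive definite and makes every $S_{22}$ nonexpansive.

Lemma 4.6 now provides a cascade whose second stage is proximal. By (6) and Lemma 4.4, its first and third stages are contractive.

**Necessity in part 2.** We prove by induction on $\dim E$ that any stationary scheme with $\limsup\widehat\Lambda_n^{1/n}\leqslant1$ is a cascade of the required kind. The case $E=\{0\}$ holds by definition.

For $\rho>1$, Lemma 4.4 applies to the coefficients $(M/\rho,N/\rho,C,D)$. It gives $P_\rho\succ0$, which we normalize to have trace one, such that $\|z^+\|_{P_\rho}\leqslant\rho\|z\|_{P_\rho}$ for admissible pairs. Letting $\rho\downarrow1$ along a subsequence, we obtain a nonzero $P\succcurlyeq0$ with $\|z^+\|_P\leqslant\|z\|_P$.

Apply Lemma 4.6 with $E_1=\{0\}$ and $E_3=\ker P$. The first stage is contractive and the second is proximal. The paths of the third stage, extended by zero, are paths of the whole scheme, and $\dim E_3<\dim E$. The induction hypothesis applies to it. ∎

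In the last argument, $I_1=\varnothing$ when the scheme is not redundant, because a run of a centered instance is a path. Inequality (5) then gives a useful test.

**Corollary 4.7.** *If a stationary nonredundant scheme with $E\neq\{0\}$ has $r\leqslant1$, then (4) holds for some nonzero $P\succcurlyeq0$ and some $\theta_i\geqslant0$.*

**Remark 4.8.** When expressed through Gram matrices, the condition in Theorem 4.3(1) is a first-order formula over the reals. By Tarski's theorem, stability is decidable for stationary nonredundant schemes with rational coefficients. By contrast, boundedness of the products of a finite set of matrices is undecidable [5], and even exponential decay of these products does not imply a common quadratic metric [2].

## 5 Application to primal-dual methods

### 5.1 A dichotomy

We return to (1).

**Problem 5.1.** Let $X,G_1,\dots,G_m$ be Euclidean spaces, let $L_i\colon X\to G_i$ be nonzero linear maps, and let $V\subset G$ be the range of $L=(L_1,\dots,L_m)$. Suppose that the problem is *connected*: there is no nonempty proper subset $I$ of $\{1,\dots,m\}$ whose coordinate projector $\Pi_I$ leaves $V$ invariant. Fix $J\subset\{1,\dots,m\}$ and numbers $\mu_j>0$ for $j\in J$. Given $\mathcal H$ and $g_i\in\Gamma_0(G_i\otimes\mathcal H)$, where $g_j$ has a $\mu_j$-Lipschitz gradient for $j\in J$, solve (1) over $X\otimes\mathcal H$.

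Connectedness holds, for example, as soon as one $L_i$ is injective. Set $g(\xi)=\sum_ig_i(\xi_i)$. A *Kuhn–Tucker point* is a pair $(\xi,u)$ with $\xi\in V\otimes\mathcal H$, $u\in V^\perp\otimes\mathcal H$ and $u\in\partial g(\xi)$. In that case $\xi=Lx$ for a solution $x$ of (1), and $u$ solves the dual problem.

We consider stationary schemes that evaluate each $g_i$ exactly once per iteration. The memory $E$ is arbitrary.

- For $i\notin J$, $\varphi_i=g_i$, and we set $(\xi_i,u_i)=\big(R_ip_i,(R_i^*)^{-1}(y_i-p_i)\big)$.
- For $j\in J$, $R_j=\mathrm{Id}$ and $\operatorname{prox}_{\varphi_j}=\nabla g_j/\mu_j$, and we set $(\xi_j,u_j)=(y_j,\mu_jp_j)$.

Thus $(\xi,u)$ is a linear function of $(z,p)$, and $p$ is the result of the evaluations at $z$ if and only if $u\in\partial g(\xi)$.

We say that the scheme *solves least squares* if there is $\tau>0$, with $\tau\leqslant\mu_j$ for $j\in J$, for which the following holds. When $\mathcal H=\mathbb R$ and $g=\frac\tau2\|\cdot-b\|^2$ with $b\in G$ arbitrary, every run converges and $\xi_n\to\operatorname{proj}_Vb$.

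**Theorem 5.2.** *In the setting of Problem 5.1, consider a stationary scheme that evaluates each function once per iteration and solves least squares. Exactly one of the following holds.*

1. *There is $r>1$ such that $\Lambda_n\geqslant r^n$ for every $n$.*
2. *The scheme is stable. It is a cascade of a linear contraction, a proximal stage that contains all the evaluations, and a linear contraction.*

*In case 2, take any instance with a Kuhn–Tucker point and any $\lambda\in\left]0,1\right[$, and iterate $z_{n+1}=z_n+\lambda(Tz_n-z_n)$. Then $(\xi_n,u_n)$ converges weakly to a Kuhn–Tucker point $(\overline\xi,\overline u)$, and the averages $\widehat\xi_n=\frac1n\sum_{k<n}\xi_k$ satisfy*
$$\operatorname{dist}(\widehat\xi_n,V\otimes\mathcal H)=O(1/n),\qquad|g(\widehat\xi_n)-g(\overline\xi)|=O(1/n).$$

*Proof.* **Equilibria.** Call $(z,p)\in E\oplus G$ an equilibrium if $z^+=z$. An equilibrium is a constant run of the least squares instance with $b=\xi-u/\tau$, so $(\xi,u)\in V\times V^\perp$. Conversely, each $(\xi,u)\in V\times V^\perp$ arises from the limit of a run for that $b$. Hence $(z,p)\mapsto(\xi,u)$ maps the equilibria onto $V\times V^\perp$. Its kernel is $Z_0\times\{0\}$, where $Z_0=\ker(M-\mathrm{Id})\cap\ker C$. Counting dimensions, the range $Z_1$ of $(z,p)\mapsto z^+-z$ has dimension $\dim E-\dim Z_0$.

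For $t\in[0,\tau]$, let $T^{(t)}$ be the linear operator on $E$ given by the instance $g=\frac t2\|\cdot\|^2$. If $t>0$, a fixed point has $u=t\xi\in V\cap V^\perp$. Thus $\operatorname{Fix}T^{(t)}=Z_0$, and by dimension $\operatorname{ran}(T^{(t)}-\mathrm{Id})=Z_1$. Since the powers of $T^{(\tau)}$ converge, $E=Z_0\oplus Z_1$.

**Nonredundancy.** Suppose that the scheme is redundant. By stationarity, either form of redundancy gives $i$ and $k<n$ such that $y_{i,k}=y_{i,n}$ in all the runs of Definition 3.2. For the runs of $T^{(t)}$, consider the linear map $z_0\mapsto\sum_{j=k}^{n-1}y_{i,j}$. When $t>0$ it vanishes on $Z_0$ and on $\operatorname{ran}(T^{(t)}-\mathrm{Id})$, so it is zero. By continuity it is zero for $t=0$ too. But $L_i\neq0$, so some equilibrium has $u=0$ and $\xi_i\neq0$. This is a fixed point of $T^{(0)}$ with $y_i\neq0$, a contradiction.

**Structure.** Suppose that case 1 fails, so that $r\leqslant1$. The $Z_0$-component of $z$ is never changed and influences nothing. We may remove it and later append it to the proximal stage. Assume therefore that $Z_0=\{0\}$. Then $T^{(\tau)}$ has spectral radius less than one.

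The proof of Theorem 4.3(2) gives a cascade in which each stage is proximal or has no memory. Let $I$ be the set of evaluations in the first $k$ stages. In a least squares run, $\Pi_I\xi_n$ does not depend on $\Pi_{I^c}b$. Hence $\Pi_I\operatorname{proj}_V\Pi_{I^c}=0$, so $\Pi_I$ commutes with $\operatorname{proj}_V$. By connectedness, $I$ is empty or contains every index. All the evaluations thus lie in one stage.

Merge the stages that precede it, and likewise those that follow it. The two resulting stages are linear. They are diagonal blocks of $T^{(\tau)}$, so they have spectral radius less than one and are contractive. If the middle stage had no memory, $T^{(0)}$ would have the same spectrum as $T^{(\tau)}$. This is impossible because $T^{(0)}$ has a nonzero fixed point. The middle stage is therefore proximal, and Theorem 4.3(1) gives stability.

**Convergence.** Let $T_2$ be the operator of the middle stage, and let $w_n$ be the $E_2$-component of $z_n$. Let $\widetilde p_n,\widetilde\xi_n,\widetilde u_n$ be the results of that stage alone at $w_n$. The $E_1$-component of $z_n$ is $O(\rho^n)$ for some $\rho<1$. Hence
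$$w_{n+1}=w_n+\lambda(T_2w_n-w_n)+O(\rho^n),\qquad(\xi_n,u_n)=(\widetilde\xi_n,\widetilde u_n)+O(\rho^n).\tag{8}$$
Since $1$ is not an eigenvalue of either outer stage, the equilibria of the middle stage are also mapped onto $V\times V^\perp$. This has two consequences. First, $T_2$ has a fixed point. Second, $\operatorname{proj}_{V^\perp}\widetilde\xi_n$ and $\operatorname{proj}_V\widetilde u_n$ are fixed linear functions of $T_2w_n-w_n$.

By (F4), $w_n\rightharpoonup\overline w\in\operatorname{Fix}T_2$. Let $\overline p,\overline\xi,\overline u$ be the results at $\overline w$. Then $(\overline\xi,\overline u)$ is a Kuhn–Tucker point. Put $\Delta_n=(w_n-\overline w,\,\widetilde p_n-\overline p)$, which is an admissible pair. By (4) and (8),
$$\|w_{n+1}-\overline w\|_P^2=\|w_n-\overline w\|_P^2-\lambda\Phi(\Delta_n)-4\lambda\sum_i\theta_iq_i(\Delta_n)-\lambda(1-\lambda)\|T_2w_n-w_n\|_P^2+O(\rho^n).$$
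Therefore $\Phi(\Delta_n)$, each $q_i(\Delta_n)$, and $\|T_2w_n-w_n\|^2$ are summable.

In particular $\operatorname{proj}_{V^\perp}\widetilde\xi_n\to0$ and $\operatorname{proj}_V\widetilde u_n\to0$. The sequences are bounded, so $\langle\widetilde\xi_n\mid\widetilde u_n\rangle\to0$. Let $p$ be a weak cluster point of $(\widetilde p_n)$, and let $(\xi,u)$ correspond to $(\overline w,p)$. Then $\langle\xi\mid u\rangle=0$. For $(a,b)$ in the graph of $\partial g$, we can thus pass to the limit in $\langle\widetilde\xi_n-a\mid\widetilde u_n-b\rangle\geqslant0$. Maximal monotonicity gives $u\in\partial g(\xi)$, whence $p=\overline p$. This proves weak convergence.

**Rate.** We have $q_i=\langle\xi_i\mid u_i\rangle$ for $i\notin J$, and $q_j=\mu_j^{-1}\langle\xi_j\mid u_j\rangle-\mu_j^{-2}\|u_j\|^2$ for $j\in J$. On the equilibria of the middle stage, $\Phi$ is therefore the sum of a bilinear form in $(\xi,u)$ and of $4\sum_{j\in J}\theta_j\mu_j^{-2}\|u_j\|^2$. There $\xi$ and $u$ vary independently and $\Phi\geqslant0$, so the bilinear form vanishes.

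It follows that $\sum_{j\in J}\|u_j\|^2$ vanishes wherever the positive semidefinite form $\Phi+\|w^+-w\|^2$ does. In finite dimension, the first form is then bounded by a multiple of the second, and this bound persists with channels. Together with the summability obtained above and (8), it shows that $\sum_n\langle\xi_n-\overline\xi\mid u_n-\overline u\rangle<+\infty$. By convexity,
$$0\leqslant g(\widehat\xi_n)-g(\overline\xi)-\langle\overline u\mid\widehat\xi_n-\overline\xi\rangle\leqslant\frac1n\sum_{k<n}\langle\xi_k-\overline\xi\mid u_k-\overline u\rangle=O(1/n).$$
Finally, by (8), the partial sums of $T_2w_k-w_k$ are bounded. Hence $\operatorname{proj}_{V^\perp}\widehat\xi_n=O(1/n)$. Since $\langle\overline u\mid\widehat\xi_n-\overline\xi\rangle=\langle\overline u\mid\operatorname{proj}_{V^\perp}\widehat\xi_n\rangle$, both estimates follow. ∎

### 5.2 Two classical algorithms

We conclude with the problem studied in [9, 10], which is to minimize
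$$f(x)+\sum_{i=1}^m(g_i\,\square\,\ell_i)(L_ix)+h(x).$$
Here the $L_i$ are nonzero matrices. Let $w=(x,v_1,\dots,v_m)$, with blocks numbered $0,\dots,m$, and set
$$\phi(w)=f(x)+\sum_ig_i^*(v_i),\qquad\boldsymbol Sw=(L^*v,-Lx),\qquad\boldsymbol Bw=\big(\nabla h(x),(\nabla\ell_i^*(v_i))_i\big).$$
Fix $Q=\operatorname{diag}(Q_0,\dots,Q_m)\succ0$. The instances are all convex data, with any channel space, for which $Q^{-1/2}\circ\boldsymbol B\circ Q^{-1/2}$ is nonexpansive.

Let $\lambda>0$ and $U_0,\dots,U_m\succ0$. With constant parameters, the first class of [9] reads
$$W(w_n-\widehat w_n)-\boldsymbol Bw_n\in\partial\phi(\widehat w_n)+\boldsymbol S\widehat w_n,\qquad w_{n+1}=w_n+\lambda(\widehat w_n-w_n),\tag{9}$$
where $W(x,v)=\big(U_0^{-1}x-L^*v,\ (U_i^{-1}v_i-L_ix)_i\big)$. Since $W+\boldsymbol S$ is block lower triangular, (9) is a scheme whether or not $W$ is positive.

**Proposition 5.3.** *If $\lambda<2$ and $(4-2\lambda)W\succcurlyeq Q$, then (9) is proximal with metric $W$. For all other parameters, its sensitivity grows exponentially.*

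*Proof.* Take $\boldsymbol B=0$, $g_i^*=\iota_{\{0\}}$, zero initial dual variables, and $f=\frac t2\|\cdot\|^2_{U_0^{-1}}$ with $t>0$ small. Then $f$ and $h$ are evaluated at $\sigma^nx_0$ for some $\sigma\in\left]0,1\right[$. The same construction applies with the primal and dual roles exchanged. Thus the scheme is not redundant.

As independent variables in (4), use $w$, $d=w-\widehat w$, and the vector $b$ of gradient values. After division by $2\lambda$ and a rescaling of the weights, (4) becomes
$$\langle Pw\mid d\rangle-\tfrac\lambda2\|d\|_P^2-\big\langle\Theta(w-d)\mid Wd-\boldsymbol S(w-d)-b\big\rangle-\big\langle\Theta'b\mid w-Q^{-1}b\big\rangle\geqslant0,$$
where $\Theta$ and $\Theta'$ multiply each block by a nonnegative scalar. If $r\leqslant1$, Corollary 4.7 provides a solution with $P\succcurlyeq0$ nonzero.

Taking $d=b=0$ gives $\sum_i(\theta_0-\theta_i)\langle L_ix\mid v_i\rangle\geqslant0$ for all $w$, so $\Theta=\theta\,\mathrm{Id}$. The left side is then affine in $w$, and its linear part must vanish. This gives $P=\theta W$ and $\Theta'=\theta\,\mathrm{Id}$. Hence $\theta>0$ and $W\succcurlyeq0$. What remains is
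$$\big(1-\tfrac\lambda2\big)\langle Wd\mid d\rangle-\langle d\mid b\rangle+\langle Q^{-1}b\mid b\rangle\geqslant0.$$
Minimizing over $b$ shows that this is equivalent to $(4-2\lambda)W\succcurlyeq Q$, which here forces $\lambda<2$. Conversely, under the stated conditions, $P=W\succ0$ and $\Theta=\Theta'=\mathrm{Id}$ satisfy the inequality. ∎

The sufficiency of this condition is the usual forward-backward argument; the new assertion is its necessity. For $\lambda=1$, $m=1$ and $Q_i=\mu U_i^{-1}$, the condition is $\|\sqrt{U_1}L_1\sqrt{U_0}\|\leqslant1-\mu/2$. Apart from the case of equality, this is the hypothesis of [9, Proposition 4.2].

The earlier forward-backward-forward method of [10] evaluates each gradient twice. With a constant step $\gamma>0$, it reads
$$\widehat w_n=\operatorname{prox}_{\gamma\phi}\big(w_n-\gamma(\boldsymbol S+\boldsymbol B)w_n\big),\qquad w_{n+1}=\widehat w_n-\gamma(\boldsymbol S+\boldsymbol B)\widehat w_n+\gamma(\boldsymbol S+\boldsymbol B)w_n.\tag{10}$$
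For small $\gamma$, it converges weakly whenever a Kuhn–Tucker point exists [10]. The related extragradient operator is known not to be cocoercive in the standard metric [13]. The next result rules out every metric for (10).

**Proposition 5.4.** *For every $\gamma>0$, the sensitivity of (10) grows exponentially.*

*Proof.* Take $\operatorname{prox}_{\gamma\phi}=s\,\mathrm{Id}$ with $s\in\left]0,1\right[$, and $\boldsymbol B=\beta\,\mathrm{Id}$ with $\beta>0$ small. Then $\Sigma=\gamma(\boldsymbol S+\beta\,\mathrm{Id})$ has neither $0$ nor $1$ as an eigenvalue. We have $T=\Sigma+s(\mathrm{Id}-\Sigma)^2$ and $\widehat w_n=s(\mathrm{Id}-\Sigma)T^nw_0$. The eigenvalues of $T^n$, of $T^n-T^k$ for $k\neq n$, and of $T^n-s(\mathrm{Id}-\Sigma)T^k$ for all $k$ are nonzero polynomials in $s$. These operators are therefore invertible for all but countably many $s$, and the scheme is not redundant.

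Let $b$ and $b'$ be the gradient values at $w$ and $\widehat w$. Set $d=w-\widehat w$ and
$$\Delta=w-w^+=(\mathrm{Id}-\gamma\boldsymbol S)d+\gamma(b'-b).$$
If $r\leqslant1$, Corollary 4.7 gives a nonzero $P\succcurlyeq0$ and nonnegative block weights such that, for all $(w,d,b,b')$,
$$\begin{aligned}\langle Pw\mid\Delta\rangle-\tfrac12\|\Delta\|_P^2&-\big\langle\Theta(w-d)\mid d/\gamma-\boldsymbol Sw-b\big\rangle\\&-\big\langle\Theta'b\mid w-Q^{-1}b\big\rangle-\big\langle\Theta''b'\mid w-d-Q^{-1}b'\big\rangle\geqslant0.\end{aligned}$$
As before, $\Theta=\theta\,\mathrm{Id}$ and the part that is linear in $w$ vanishes:
$$P\Delta=\theta(d/\gamma-\boldsymbol Sd-b)+\Theta'b+\Theta''b'.$$
Since $\mathrm{Id}-\gamma\boldsymbol S$ is invertible, the terms in $d$ give $P=(\theta/\gamma)\,\mathrm{Id}$. The terms in $b$ then give $\Theta'=0$. For $w=d=b'=0$, the inequality reduces to $-\frac12\theta\gamma\|b\|^2\geqslant0$. Hence $\theta=0$ and $P=0$, a contradiction. ∎

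Thus (10) converges but is nonexpansive in no metric independent of the functions. In particular, stability cannot be replaced by convergence in Theorem 4.3.
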